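\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\per}[1]{\mathsf{P}(#1)}
\newcommand{\wper}[1]{\mathsf{P}_{\mathsf{w}}(#1)}
\newcommand{\univ}{\mathbf{U}}
\newcommand{\Dex}{\mathsf{D}_{\exists}}
\newcommand{\Prim}{\mathit{Pr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Sat}{\mathsf{Sat}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Vocabulary Bound\\ for a Deontic Action Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of Castro and Maibaum's theorem on language extension for the deontic action logic DPL, interpreted over structures where each atom of the action algebra denotes at most one event. The theorem bounds the number of fresh actions needed to satisfy a formula that is satisfiable over some vocabulary. Our proof uses one model construction and one induction. For formulae of existential degree at most $n$, where $n\geq 1$, it also lowers the bound from $n$ to $\lceil\log_2(n+1)\rceil$, which is optimal. We add a direct proof that satisfiability in these structures, over a given vocabulary or over some vocabulary, is in PSPACE.
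\end{abstract}

\section{Introduction}

A proof procedure for an action logic with finite vocabularies establishes validity only for the actions at hand. If $a$ is the only action and has a single deterministic execution, then $\langle a\rangle p\rightarrow[a]p$ is valid. Once a second action is available, $a$ can be executed with it or without it, and the formula can fail. To reason about a component of an unknown larger system, one therefore needs to know how many additional actions can matter.

Castro and Maibaum \cite{CM14} answered this question for their deontic action logic DPL \cite{CM09}. Their main result (Theorem 3 and Corollary 2 there) bounds the number of fresh actions by the \emph{existential degree} of the formula, that is, the largest number of existential subformulae at one modal level. Their proof converts the formula to a normal form in the style of Fine \cite{Fine75} and unravels a model into a tree. It then prunes the tree, and finally builds a second model with new events and a new permission relation. Each of the last two steps has its own induction.

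Here we obtain the result in one step. At each world, we let \emph{every} new event copy some old event that executes the same actions of the formula. Universal formulae survive because a copy does nothing that its original did not do. Existential formulae survive because we choose the originals to include their witnesses. Modalities and permissions are handled by the same argument, and the only preparation is to push negations inwards. The fresh actions serve only to tell $n$ copies apart, so logarithmically many suffice. Equations between actions, which the normal forms of \cite{CM14} omit, are covered as well.

Two points in the statement need care. The degree must be counted as at least $1$. Also, we use the structures that \cite{CM14} describes in prose and builds in its proof, those in which an atom denotes at most one event; one of the conditions printed there is stronger than this. We show that the original bound is false without either convention, and we prove a replacement bound for the stronger condition.

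Section \ref{sec:background} fixes the logic and discusses earlier work. Section \ref{sec:extension} contains the proof and the examples that delimit the theorem. Section \ref{sec:complexity}, on which the main proof does not depend, treats complexity. We close with some remarks.

\section{Background}\label{sec:background}

Fix a set $\Phi_0$ of propositional letters. As it never changes, we use the word \emph{vocabulary} for a finite set $\Delta_0$ of primitive actions. Terms and formulae are given by
\begin{align*}
\alpha &::= a \mid \alpha\sqcap\alpha \mid \alpha\sqcup\alpha \mid \overline{\alpha} \mid \emptyset \mid \univ,\\
\varphi &::= p \mid \neg\varphi \mid \varphi\rightarrow\varphi \mid \per{\alpha} \mid \wper{\alpha} \mid [\alpha]\varphi \mid \alpha=_{act}\alpha,
\end{align*}
with $a\in\Delta_0$ and $p\in\Phi_0$. We use $\wedge$, $\vee$ and $\langle\alpha\rangle=\neg[\alpha]\neg$ as usual, and write $\Prim(\varphi)$ for the set of primitive actions in $\varphi$.

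\begin{definition}[structures]\label{def:structure}
A structure $M=\langle\W,\R,\E,\I,\Pm\rangle$ over $\Delta_0$ consists of:
\begin{itemize}
\item a set $\W$ of worlds and a non-empty set $\E$ of events;
\item a set $\R$ of transitions $w\xrightarrow{e}v$, with at most one $v\in\W$ for each $w\in\W$ and $e\in\E$;
\item a permission relation $\Pm\subseteq\W\times\E$;
\item sets $\I(p)\subseteq\W$ for $p\in\Phi_0$, and $\I(a)\subseteq\E$ for $a\in\Delta_0$.
\end{itemize}
The sets $\{a\in\Delta_0\mid e\in\I(a)\}$, for $e\in\E$, must be non-empty and pairwise distinct.
\end{definition}

The last requirement says that the primitive actions cover $\E$ and that an atom of the action algebra denotes at most one event. It allows us to \emph{identify each event with its set of actions}. Thus $\E$ is any non-empty family of non-empty subsets of $\Delta_0$, and it determines the sets $\I(a)$.

A set $e$ of actions is a truth assignment, and we write $e\vDash\alpha$ if it makes the boolean term $\alpha$ true. If all actions in $\alpha$ belong to $A$, this depends only on $e\cap A$. The equation $\alpha=_{act}\beta$ holds if $\alpha$ and $\beta$ are satisfied by the same members of $\E$. A letter $p$ holds at $w$ if $w\in\I(p)$, and the connectives are classical. The other formulae quantify over events, as follows.

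\begin{center}
\begin{tabular}{lll}
\hline
existential & universal & condition on the event $e$ at the world $w$\\
\hline
$\langle\alpha\rangle\psi$ & & some $v$ with $w\xrightarrow{e}v$ satisfies $\psi$\\
 & $[\alpha]\psi$ & every $v$ with $w\xrightarrow{e}v$ satisfies $\psi$\\
$\wper{\alpha}$ & $\per{\alpha}$ & $(w,e)\in\Pm$\\
$\neg\per{\alpha}$ & $\neg\wper{\alpha}$ & $(w,e)\notin\Pm$\\
\hline
\end{tabular}
\end{center}

A universal formula holds at $w$ if every $e\in\E$ with $e\vDash\alpha$ meets its condition. An existential formula holds at $w$ if some such $e$ does, and then $e$ is a \emph{witness} for it at $w$. We write $w,M\vDash\varphi$ for truth at a world. Satisfiability and validity over $\Delta_0\supseteq\Prim(\varphi)$ refer to the structures over $\Delta_0$. A formula is \emph{globally satisfiable} if it is satisfiable over some such vocabulary, and \emph{globally valid} if it is valid over all of them.

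In \cite{CM14}, the last requirement of Definition \ref{def:structure} is expressed through three conditions, I.1--I.3. Read literally, they amount to our requirement together with another one, coming from I.2: no event with two or more actions is a proper subset of another event. We call such structures \emph{strict}. The model built in Theorem 3 of \cite{CM14} takes all atoms of an algebra as its events and is in general not strict, so Definition \ref{def:structure} is the reading that proof uses. Strict structures are treated in Theorem \ref{thm:strict}.

\subsection{Related Work}

Deontic operators over a boolean algebra of actions go back to Segerberg \cite{Segerberg82}. DPL is developed in \cite{CM09,Castro09}, and a tableau system for it appears in \cite{CM08}. Castro returned to tableaux and their complexity in \cite{Castro17}. We have not been able to consult that article, and our comparisons are with \cite{CM14}.

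Two ingredients of our proof are borrowed. Selecting one witness for each existential formula, level by level, is a standard modal technique \cite[Section 2.3]{BRV01}, also used in Theorem 2 of \cite{CM14}. Forming a new event from the relevant actions of an old event and a fresh tag is the idea of Theorem 3 of \cite{CM14}. What we change is the direction of the correspondence. There, selected old events are sent to new ones, and the behaviour of the remaining new events has to be supplied and checked separately. Here, a total map sends new events to old ones, and transitions and permissions are pulled back along it.

\section{Completeness under Language Extension}\label{sec:extension}

By pushing negations inwards, we may assume that formulae are built from $p$, $\neg p$, equations and negated equations by means of $\wedge$, $\vee$ and the six forms in the table. Negated letters, equations and permissions are regarded as indivisible. The \emph{level} of an occurrence of a subformula is the number of modalities above it. The \emph{existential degree} $\Dex(\varphi)$ is the maximum, over all $i$, of the number of distinct existential formulae occurring at level $i$ in $\varphi$.

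On the normal forms of \cite{CM14} this is the degree defined there: with negations pushed inwards, the existential members of their set $\mathsf{SF}(\varphi,i)$ are our existential formulae of level $i$. For a disjunction of normal forms they take the maximum over the disjuncts, and Corollary \ref{cor:bound} covers that case.

\begin{theorem}\label{thm:main}
Let $\varphi$ be globally satisfiable and let $n=\max(1,\Dex(\varphi))$. If $B$ is a finite set of actions disjoint from $\Prim(\varphi)$ and $2^{|B|}>n$, then $\varphi$ is satisfiable over $\Prim(\varphi)\cup B$.
\end{theorem}

\begin{proof}
Let $w_0,M\vDash\varphi$, where $M=\langle\W,\R,\E,\I,\Pm\rangle$, and put $A=\Prim(\varphi)$. Call $e\cap A$ the \emph{trace} of an event $e$, and let $T$ be the set of traces of the events of $M$. Choose distinct non-empty sets $s_1,\dots,s_n\subseteq B$ and define
\[
\E'=\{\,t\cup s_j\mid t\in T,\ 1\leq j\leq n\,\}.
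\]
This is a non-empty family of non-empty subsets of $A\cup B$. Its set of traces is again $T$, and each member determines its $t$ and its $j$.

At each level, number the existential formulae of $\varphi$ from $1$ to at most $n$. For $w\in\W$ and $i\in\mathbb{N}$, define $f_{w,i}:\E'\to\E$ as follows. If the $j$-th existential formula of level $i$ exists and has a witness at $w$ with trace $t$, let $f_{w,i}(t\cup s_j)$ be such a witness. Otherwise let it be any event of $M$ with trace $t$. Then:
\begin{enumerate}
\item[(a)] for terms $\alpha$ over $A$, we have $x\vDash\alpha$ iff $f_{w,i}(x)\vDash\alpha$;
\item[(b)] every existential formula of level $i$ that holds at $w$ has a witness in the image of $f_{w,i}$.
\end{enumerate}
Indeed, (a) holds because $f_{w,i}$ preserves traces. For (b), if $e$ is a witness for the $j$-th formula, then so is $f_{w,i}((e\cap A)\cup s_j)$.

Let $M'$ have worlds $\W\times\mathbb{N}$, events $\E'$ and $\I'(p)=\I(p)\times\mathbb{N}$. Its transitions and permissions are exactly those given by
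\[
(w,i)\xrightarrow{x}(v,i+1)\iff w\xrightarrow{f_{w,i}(x)}v,
\qquad
((w,i),x)\in\Pm'\iff(w,f_{w,i}(x))\in\Pm .
\]
Transitions are deterministic because those of $M$ are, so $M'$ is a structure over $A\cup B$. We prove by induction on $\psi$ that, for all $w$ and $i$,
\[
\text{if $\psi$ occurs at level $i$ in $\varphi$ and } w,M\vDash\psi,\text{ then }(w,i),M'\vDash\psi .
\]
The cases $p$, $\neg p$, $\wedge$ and $\vee$ are immediate. The truth value of an equation over $A$ depends only on $T$, so it is the same in both structures.

Let $\psi$ be one of the six forms in the table. If $f_{w,i}(x)$ meets the condition of $\psi$ at $w$, then $x$ meets it at $(w,i)$. For permissions this is the definition of $\Pm'$. For modalities it follows from the definition of the transitions and the induction hypothesis for the body of $\psi$, which occurs at level $i+1$. Hence a universal $\psi$ is preserved by (a), and an existential $\psi$ by (a) and (b).

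In particular, $(w_0,0),M'\vDash\varphi$.
\end{proof}

Theorem 3 and Corollary 2 of \cite{CM14}, with the degree counted as at least $1$, are the case $k=n$ of the next statement.

\begin{corollary}\label{cor:bound}
Let $\varphi=\varphi_1\vee\dots\vee\varphi_m$ be globally satisfiable, where $m\geq1$, and let $n\geq 1$ be an upper bound for all the degrees $\Dex(\varphi_r)$. If $k\geq\lceil\log_2(n+1)\rceil$, in particular if $k=n$, then $\varphi$ is satisfiable over $\Prim(\varphi)\cup\{b_1,\dots,b_k\}$, where the $b_j$ are distinct fresh actions.
\end{corollary}

\begin{proof}
Some $\varphi_r$ is globally satisfiable. Apply Theorem \ref{thm:main} to it, taking for $B$ all actions of the stated vocabulary outside $\Prim(\varphi_r)$.
\end{proof}

\begin{corollary}\label{cor:valid}
Let $B$ be a finite set of actions disjoint from $\Prim(\varphi)$, with $2^{|B|}>\max(1,\Dex(\neg\varphi))$. Then $\varphi$ is globally valid iff it is valid over $\Prim(\varphi)\cup B$.
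\end{corollary}

\begin{proof}
One direction is trivial, and the other is Theorem \ref{thm:main} for $\neg\varphi$.
\end{proof}

Thus any calculus that is sound and complete for each fixed vocabulary becomes sound and complete for global validity when it is run over this one vocabulary.

The requirement $2^{|B|}>n$ cannot be weakened. For $n\geq1$ and distinct letters $p_1,\dots,p_n$, consider
\[
\bigwedge_{j=1}^{n}\langle\overline{a}\rangle\Bigl(p_j\wedge\bigwedge_{l<j}\neg p_l\Bigr).
\]
This formula has degree $n$. The bodies of its diamonds are pairwise inconsistent, so by determinism it needs $n$ distinct events that omit $a$. It is therefore satisfiable over $\{a\}\cup B$ exactly when $2^{|B|}-1\geq n$. At degree $0$, the formula $\per{a}\wedge\neg\wper{a}$ says that no event contains $a$. It is satisfiable over $\{a,b\}$ but not over $\{a\}$, which is why the degree must be counted as at least $1$.

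For strict structures a bound still exists, but it has to involve more than the degree.

\begin{theorem}\label{thm:strict}
Every globally satisfiable $\varphi$ has a strict model over $\Prim(\varphi)$ extended by $|\Prim(\varphi)|+\max(1,\Dex(\varphi))$ fresh actions. For strict models, no bound depending only on $\Dex(\varphi)$ is possible.
\end{theorem}

\begin{proof}
Use the construction of Theorem \ref{thm:main} with $B=\{b_1,\dots,b_n\}$ and $s_j=\{b_j\}$. For each $a\in A$, add a further fresh action to exactly those events that omit $a$. Traces are unchanged, so $\varphi$ still holds. All events now have $|A|+1$ elements, so the structure is strict.

For the second claim, fix $k$ and take $m>2^k$. For $1\leq r\leq m$ put
$\gamma_r=a_0\sqcap\dots\sqcap a_r\sqcap\overline{a_{r+1}}\sqcap\dots\sqcap\overline{a_m}$.
The formula $\langle\gamma_1\rangle\cdots\langle\gamma_m\rangle p$ has degree $1$ and is satisfiable on a path, so it has a strict model by the first claim. Every model has events $e_r\vDash\gamma_r$ for all $r$. With at most $k$ fresh actions, there are $q<r$ such that $e_q$ and $e_r$ contain the same fresh actions. Then $\{a_0,a_1\}\subseteq e_q\subsetneq e_r$, and the model is not strict.
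\end{proof}

\section{Space Complexity}\label{sec:complexity}

Castro and Maibaum state their PSPACE bounds for a particular tableau calculus. We prove the bounds for the underlying decision problems, without relying on that calculus. The procedure is a depth-first search in the manner of Ladner \cite{Ladner77}. The set of events may be exponentially large, so we describe it by listing empty intersections of terms, an idea taken from the theory $EQ^*$ of \cite{CM14}.

\begin{theorem}\label{thm:local}
Given $\Delta_0$ and a formula $\varphi$ over it, satisfiability of $\varphi$ over $\Delta_0$ can be decided in space polynomial in $|\Delta_0|+|\varphi|$.
\end{theorem}

\begin{proof}
Pushing negations inwards increases the length at most linearly. Let $\Omega$ consist of the terms $\alpha\sqcap\beta$ and $\alpha\sqcap\overline{\beta}$, for all terms $\alpha,\beta$ occurring in $\varphi$. For $Z\subseteq\Omega$, let $\E_Z$ be the family of non-empty subsets of $\Delta_0$ that satisfy no term of $Z$.

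We first show that if $\varphi$ has a model $M$ over $\Delta_0$, then it has one whose event set is some $\E_Z$. Let $Z$ consist of the terms of $\Omega$ that no event of $M$ satisfies. Then $\E\subseteq\E_Z$. The same terms of $\Omega$ are empty on both families, so the equations in $\varphi$ have the same truth values on both. Add the missing events to $M$ without any transitions. Permit an added event $e$ at $w$ iff $e\vDash\alpha$ and $w,M\vDash\per{\alpha}$ for some term $\alpha$ of $\varphi$. By induction, true subformulae of $\varphi$ stay true, and the only case that is not immediate is $\neg\wper{\beta}$. If this formula and $\per{\alpha}$ both hold at $w$ in $M$, then $\alpha\sqcap\beta\in Z$. So no added event satisfying $\beta$ is permitted at $w$, as required.

The algorithm guesses $Z$, checks that $\E_Z\neq\emptyset$, and calls $\Sat(\{\varphi\})$. The nondeterministic procedure $\Sat(\Gamma)$ accepts unless one of the following steps rejects.
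\begin{enumerate}
\item Guess a set $H\supseteq\Gamma$ of level-$0$ subformulae of members of $\Gamma$. Reject unless $H$ contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions. Reject if it contains a pair $p,\neg p$, or an equation or negated equation that is false on $\E_Z$.
\item For each existential $\chi\in H$, guess $e_\chi\subseteq\Delta_0$. Reject unless $e_\chi$ belongs to $\E_Z$ and satisfies the action term of $\chi$.
\item For each $e\in\E_Z$ in turn, let $H_e$ consist of the universal formulae in $H$ whose action term $e$ satisfies, and the existential $\chi\in H$ with $e_\chi=e$. Reject if $H_e$ contains both a negated and an unnegated permission. If $H_e$ contains a diamond, let $\Gamma_e$ be the set of bodies of its diamonds and boxes, and reject if $\Sat(\Gamma_e)$ does.
\end{enumerate}

We show, by induction on modal depth, that $\Sat(\Gamma)$ has an accepting run iff $\Gamma$ holds at a world of a structure with event set $\E_Z$. Suppose $\Gamma$ holds at $w$. Let $H$ consist of the level-$0$ subformulae true at $w$, and let each $e_\chi$ be a witness for $\chi$. Steps 1 and 2 succeed, and each $e$ meets at $w$ the conditions of all formulae in $H_e$. So the permissions in $H_e$ do not clash. If $H_e$ contains a diamond, the unique $e$-successor of $w$ satisfies $\Gamma_e$, and the recursive call can accept.

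Conversely, given an accepting run, take disjoint models of the sets $\Gamma_e$ on which it made calls, all with event set $\E_Z$. Add a world $w$ with an $e$-transition to a world satisfying $\Gamma_e$, for each such $e$. Make $p$ true at $w$ iff $p\in H$, and permit $e$ at $w$ iff $H_e$ contains an unnegated permission. Each $e\in\E_Z$ then meets at $w$ the conditions of all formulae in $H_e$. Hence the existential and universal members of $H$ hold at $w$, and by step 1 so do all the others.

The recursion has depth at most $|\varphi|$. Each call stores a few sets of subformulae and $O(|\varphi|)$ events of $|\Delta_0|$ bits. Membership in $\E_Z$ is tested by evaluating the terms of $Z$. Non-emptiness and equations are tested by running through the subsets of $\Delta_0$ with a counter. The space used is polynomial, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ by Savitch's theorem \cite{Savitch70}.
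\end{proof}

\begin{corollary}
Global satisfiability and global validity are in PSPACE. The same holds if only strict structures are admitted.
\end{corollary}

\begin{proof}
Since $\Dex(\varphi)\leq|\varphi|$, Theorem \ref{thm:main} reduces global satisfiability to satisfiability over $\Prim(\varphi)$ extended by $|\varphi|$ fresh actions. Apply Theorem \ref{thm:local}. For validity, negate the formula and reverse the answer. By Theorem \ref{thm:strict}, restricting to strict structures changes neither problem.
\end{proof}

\section{Further Remarks}

The proof of Theorem \ref{thm:main} shows what fresh actions contribute. A formula observes an event only through its trace, its permission status and its successor, and at a given world and level it asks for at most $n$ witnesses. So $n$ names for each trace are enough, and $k$ fresh actions provide $2^k-1$ non-empty tags from which to form them.

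The argument uses the fact that each occurrence of a subformula is evaluated at a fixed distance from the initial world. This fails for the temporal operators of \cite{CM09}, and we make no claim about that extension.

\begin{thebibliography}{99}

\bibitem{BRV01}
P.~Blackburn, M.~de Rijke \& Y.~Venema (2001): \emph{Modal Logic}. Cambridge University Press.

\bibitem{Castro09}
P.~F. Castro (2009): \emph{Deontic Action Logics for Specification and Analysis of Fault-Tolerance}. Ph.D. thesis, McMaster University.

\bibitem{Castro17}
P.~F. Castro (2017): \emph{Tableau Systems for Deontic Action Logics Based on Finite Boolean Algebras, and Their Complexity}. Studia Logica 105.

\bibitem{CM08}
P.~F. Castro \& T.~S.~E. Maibaum (2008): \emph{A Tableaux System for Deontic Action Logic}. In: DEON 2008, LNCS 5076, pp.~34--48.

\bibitem{CM09}
P.~F. Castro \& T.~S.~E. Maibaum (2009): \emph{Deontic Action Logic, Atomic Boolean Algebras and Fault-Tolerance}. Journal of Applied Logic 7(4), pp.~441--466.

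\bibitem{CM14}
P.~F. Castro \& T.~S.~E. Maibaum (2014): \emph{Automated Reasoning over Deontic Action Logics with Finite Vocabularies}. EPTCS 139, pp.~16--30. arXiv:1401.0969.

\bibitem{Fine75}
K.~Fine (1975): \emph{Normal Forms in Modal Logic}. Notre Dame Journal of Formal Logic 16, pp.~229--237.

\bibitem{Ladner77}
R.~E. Ladner (1977): \emph{The Computational Complexity of Provability in Systems of Modal Propositional Logic}. SIAM Journal on Computing 6(3), pp.~467--480.

\bibitem{Savitch70}
W.~J. Savitch (1970): \emph{Relationships between Nondeterministic and Deterministic Tape Complexities}. Journal of Computer and System Sciences 4(2), pp.~177--192.

\bibitem{Segerberg82}
K.~Segerberg (1982): \emph{A Deontic Logic of Action}. Studia Logica 41, pp.~269--282.

\end{thebibliography}

\end{document}
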